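# Direct versus Separate Flow Critics: A Two-Input Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Critics for safe reinforcement learning can fit reward minus cost directly or subtract two fitted components. The UniQ paper proves that, in a capacity-restricted class of conditional flows, the direct fit can be exact while the difference of two optimal fits is not. Its proof uses the unrestricted optimal velocity, Gaussian conditioning, and a spectral low-rank argument. We prove the full theorem, including uniqueness and tolerance to training error, with none of these. On two inputs with constant velocities, the proof reduces to expanding one square and comparing two parabolas. The same expansion, together with a projection inequality, recovers the paper's entire low-rank family without Gaussian assumptions.

## 1 Introduction

UniQ (Anonymous, 2026) trains one flow critic on a combined reward–cost target. Its Theorem 2 justifies this choice: with limited capacity, a single critic can have zero value error although two separately optimal critics, each of the same capacity, have positive error. We take this separation as the paper's main theorem. The other theorem in its main text is a tracking bound of a standard type.

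The original proof (Appendix F.2 there) characterizes the unrestricted minimizer of the flow matching loss and computes it by Gaussian conditioning. It then integrates the excess risk over time, solves a time-dependent differential equation, and matches the variances of the three targets. It ends by proving a case of the Eckart–Young theorem with uniqueness.

Our starting point is that the unrestricted minimizer is never needed. For a constant velocity, the interpolant drops out of the loss, and flow matching is least squares for the target mean. The capacity restriction can then be as simple as allowing one nonzero coefficient.

The contributions are:

- **An elementary proof of the separation.** Theorem 1 is Theorem 2 of Anonymous (2026). Appendix A is its complete proof and uses no auxiliary result.
- **Recovery of the original family.** Proposition 1 shows that bypassing the optimal velocity also works for the original flows at every rank. It extends Lemma 5 of that paper to all square-integrable targets with the prescribed means.

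**Related Work.** The only earlier proof of the separation that we know is that of Anonymous (2026). The idea that a large shared component exhausts both separate critics is theirs, and our target means are the diagonals of their $2\times2$ example. We change the flow class and the verification. Flow matching was introduced by Lipman et al. (2023). Its reduction to least squares is also known: Kunkel et al. (2026, Proposition 4.6) obtain it for an affine class of the form (5), in a study of constraint penalties. Sugiyama et al. (2012) advocate estimating a difference directly in the setting of densities. Restricting the number of nonzero coefficients is a basic model in nonlinear approximation (DeVore, 1998).

## 2 Problem Setup and Motivation

**Conditional flow matching.** Let the critic input $x$ have a distribution $\mu$ with finite support, and write $\|f\|^2=\mathbb E f(x)^2$. Let $Y_r,Y_c$ be square-integrable scalar targets, and set

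$$
Y_U=Y_r-Y_c,\qquad m_i(x)=\mathbb E[Y_i\mid x],\qquad i\in\{r,c,U\}.
$$

The source $E$ is centered and square integrable, and $t\sim\mathrm{Unif}[0,1]$. The variables $E$, $t$, and $(x,Y_r,Y_c)$ are mutually independent. A velocity field $v$ has population loss

$$
\mathcal L_i(v)=\mathbb E\big|v\big(t,(1-t)E+tY_i,x\big)-(Y_i-E)\big|^2. \tag{1}
$$

Its *endpoint mean* is $\mathbb E[U_1\mid x]$, where $\dot U_t=v(t,U_t,x)$ and $U_0=E$. All three fits thus share the source, the independent pairing, the linear interpolation, and the uniform flow time.

**Direct and separate fitting.** Fix one class of fields, and let $q_i^*$ be the endpoint mean of the minimizer of $\mathcal L_i$ in that class. The two estimates of $m_U$ are $q_U^*$ and $q_r^*-q_c^*$. If the class fits $m_c$ and $m_U$ exactly, then

$$
q_r^*-q_c^*-m_U=q_r^*-m_r .
$$

We therefore want a class that represents two functions but not their sum. The two coordinate axes in the plane form such a class.

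## 3 Main Results

We state the separation, its extension to the original flow family, and the tracking bound. Their proofs, in Appendices A–C, can be read in that order, and the first does not depend on the others.

### 3.1 Direct Approximation with Constant Velocities

**Theorem 1** (Anonymous, 2026, Theorem 2)**.** *For a suitable finite input distribution, square-integrable targets, source, and common capacity-restricted class of conditional flows, each loss in (1) has a unique minimizer, and*

$$
\|q_U^*-m_U\|=0,\qquad \|q_r^*-q_c^*-m_U\|=\Delta>0. \tag{2}
$$

*Moreover, if $\|\widehat q_i-q_i^*\|\le\delta_i$ for $i\in\{r,c,U\}$ and $\delta_U+\delta_r+\delta_c<\Delta$, then*

$$
\|\widehat q_U-m_U\|<\|\widehat q_r-\widehat q_c-m_U\|. \tag{3}
$$

In our construction, each critic may move the source at only one of two inputs. Both separate critics choose the input where reward and cost are large and equal, so their fits cancel. The direct critic chooses the input where reward and cost differ.

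Only the conditional means of the targets matter. The targets may be bounded and deterministic given $x$. They may also be conditionally jointly Gaussian with unit variances and covariance $1/2$, as in the original construction. In that case the direct flow generates the exact conditional law $\mathcal N(m_U(x),1)$ of $Y_U$.

### 3.2 The Low-Rank Family without Gaussian Assumptions

Anonymous (2026) deduces the theorem from a family of matrix examples. Let $x$ be uniform on the entries of an $n_1\times n_2$ array, so that $\|M\|=\|M\|_F/\sqrt{n_1n_2}$. Suppose that $S,T\in\mathbb R^{n_1\times n_2}$ satisfy

$$
S^\top T=0,\quad ST^\top=0,\quad 1\le\operatorname{rank}T\le\operatorname{rank}S=r_0,\quad \|T\|_{\rm op}<\sigma_{r_0}(S), \tag{4}
$$

where $\sigma_{r_0}(S)$ is the least nonzero singular value of $S$. For a continuous function $t\mapsto a_t$ on $[0,1]$, consider the class

$$
v_M(t,y,x)=a_ty+b_tM(x),\qquad b_t=1-ta_t,\qquad \operatorname{rank}M\le r_0. \tag{5}
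$$

**Proposition 1** (Low-rank separation)**.** *Assume (4), and take any square-integrable targets with $m_r=S+T$ and $m_c=S$. Each loss in (1) has a unique minimizer in (5), with $q_r^*=q_c^*=S$ and $q_U^*=T$. The conclusions of Theorem 1 hold with $\Delta=\|T\|_F/\sqrt{n_1n_2}$.*

Lemma 5 of Anonymous (2026) is the Gaussian case with $a_t=(2t-1)/((1-t)^2+t^2)$.

### 3.3 Value Tracking

For completeness, we also prove the paper's tracking theorem. The argument is the usual simulation-lemma calculation (Kearns & Singh, 2002; see Walton, 2020, for changing policies). It merges the paper's two perturbation estimates into one, and we claim no new idea for it.

Fix $\gamma\in(0,1)$ and a Markov transition kernel on contexts $z$. For policies $\pi_k$, let $(P_kq)(z,a)$ be the expectation of $q(z',a')$ after one transition from $(z,a)$, with $a'\sim\pi_k(\cdot\mid z')$. For utilities $|g_k|\le G$, the action values are $Q_k=\sum_{j\ge0}\gamma^jP_k^jg_k$. Given estimates $q_k$, put

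$$
e_k=\|q_k-Q_k\|_\infty,\quad d_k=\|g_{k+1}-g_k\|_\infty,\quad p_k=\sup_{z,B}|\pi_{k+1}(B\mid z)-\pi_k(B\mid z)|.
$$

**Proposition 2** (Anonymous, 2026, Theorem 1)**.** *If $q_0$ is bounded and $\|q_{k+1}-g_k-\gamma P_kq_k\|_\infty\le\zeta_k<\infty$ for all $k$, then*

$$
e_{k+1}\le\gamma e_k+\zeta_k+\frac{d_k}{1-\gamma}+\frac{2\gamma G}{(1-\gamma)^2}\,p_k. \tag{6}
$$

*A fixed utility has $d_k=0$. If $g_k=r-\lambda_kc$, with $0\le c\le C_{\max}$ and bounded, possibly context-dependent $\lambda_k$, then $d_k\le C_{\max}\|\lambda_{k+1}-\lambda_k\|_\infty$.*

## 4 Conclusion

The advantage of direct fitting follows from a least-squares identity and a class that is not closed under addition. Two inputs and constant velocities supply both. Like the original theorem, this is an existence result and does not rank direct and separate fitting for arbitrary neural critics.

## A Proof of Theorem 1

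*Proof.* Let $x$ be uniform on $\{1,2\}$, and write functions of $x$ as pairs. Take $E\sim\mathcal N(0,1)$ and any square-integrable targets with

$$
m_r=(2,1),\qquad m_c=(2,0),\qquad\text{so that}\quad m_U=(0,1).
$$

For example, take $Y_i=m_i(x)$. The class consists of the fields $v_f(t,y,x)=f(x)$ for which $f$ has at most one nonzero coordinate.

The flow of $v_f$ ends at $E+f(x)$, so its endpoint mean is $f$. Since $Y_i-E$ has conditional mean $m_i(x)$,

$$
\mathcal L_i(v_f)=\mathbb E|f(x)-(Y_i-E)|^2=\|f-m_i\|^2+\mathbb E|Y_i-E-m_i(x)|^2 .
$$

The last term is finite and does not depend on $f$. The pairs $m_c$ and $m_U$ are admissible, so each is its own unique fit. For the reward,

$$
2\|f-m_r\|^2=
\begin{cases}
(\theta-2)^2+1, & f=(\theta,0),\\
4+(\theta-1)^2, & f=(0,\theta),
\end{cases}
$$

so the unique fit is $(2,0)$. Hence $q_U^*=m_U$ and $q_r^*=q_c^*$, which gives (2) with $\Delta=\|m_U\|=1/\sqrt2$. Finally, the triangle inequality gives

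$$
\|\widehat q_r-\widehat q_c-m_U\|\ge\Delta-\delta_r-\delta_c>\delta_U\ge\|\widehat q_U-m_U\|. \tag{7}
$$

This is (3). □

## B Proof of Proposition 1

*Proof.* **Reduction to least squares.** Along the flow of $v_M$, the quantity $W_t=U_t-tM(x)$ satisfies $\dot W_t=a_tW_t$ and $W_0=E$. Thus $W_1$ is a deterministic multiple of $E$, and the endpoint mean is $M$. The residual in (1) equals

$$
b_t\big(M(x)-m_i(x)\big)+\Big[b_t\big(m_i(x)-Y_i\big)+\big(1+(1-t)a_t\big)E\Big].
$$

The bracket is square integrable, does not involve $M$, and has mean zero given $(t,x)$. Therefore

$$
\mathcal L_i(v_M)=\Big(\int_0^1b_t^2\,dt\Big)\|M-m_i\|^2+\text{const}.
$$

The integral is positive because $b$ is continuous and $b_0=1$. Since $S$ and $T$ are admissible, they are the unique cost and combined fits.

**The reward fit.** It remains to show that $S$ is the unique admissible matrix nearest to $S+T$. This is a case of the theorem of Eckart & Young (1936). We prove it by a trace comparison of the kind used in the curvature lemma of Vu & Lei (2013).

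Fix an admissible $M$, and put $D=M-S$, $s=\sigma_{r_0}(S)$, and $\tau=\|T\|_{\rm op}$. Let $P$ be the orthogonal projection onto an $r_0$-dimensional space containing the columns of $M$. Let $R$ be the orthogonal projection onto the column space of $S$.

By (4), $SS^\top\succeq s^2R$ and $TT^\top\preceq\tau^2(I-R)$. Using $\operatorname{tr}P=\operatorname{tr}R$, we get

$$
\|PT\|_F^2\le\tau^2\operatorname{tr}\big(P(I-R)\big)=\tau^2\operatorname{tr}\big((I-P)R\big)\le\frac{\tau^2}{s^2}\|(I-P)S\|_F^2 .
$$

Now $(I-P)D=-(I-P)S$, and this matrix is Frobenius-orthogonal to $T$ because $ST^\top=0$. Hence

$$
2\langle T,D\rangle_F=2\langle PT,PD\rangle_F\le\frac{2\tau}{s}\|(I-P)D\|_F\|PD\|_F\le\frac{\tau}{s}\|D\|_F^2 .
$$

Expanding $\|T-D\|_F^2$ yields

$$
\|S+T-M\|_F^2\ge\|T\|_F^2+\Big(1-\frac{\tau}{s}\Big)\|M-S\|_F^2. \tag{8}
$$

As $\tau<s$, the unique minimizer is $M=S$. This gives (2) with $\Delta=\|T\|$, and (3) follows as in (7). □

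Inequality (8) is also estimate (76) of Anonymous (2026), where it is derived by a second application of the low-rank argument and used to handle perturbed targets.

## C Proof of Proposition 2

*Proof.* Each $P_k$ is nonexpansive in the supremum norm, so $\|Q_k\|_\infty\le G/(1-\gamma)$ and $Q_k=g_k+\gamma P_kQ_k$. Subtracting consecutive equations shows that $D=Q_{k+1}-Q_k$ satisfies

$$
D=(g_{k+1}-g_k)+\gamma(P_{k+1}-P_k)Q_k+\gamma P_{k+1}D .
$$

The definition of $p_k$ gives $\|(P_{k+1}-P_k)Q_k\|_\infty\le2p_k\|Q_k\|_\infty$. Hence

$$
(1-\gamma)\|D\|_\infty\le d_k+\frac{2\gamma Gp_k}{1-\gamma}.
$$

Taking norms in

$$
q_{k+1}-Q_{k+1}=(q_{k+1}-g_k-\gamma P_kq_k)+\gamma P_k(q_k-Q_k)-D
$$

proves (6). The two claims about $d_k$ follow from $g_{k+1}-g_k=0$ and $g_{k+1}-g_k=(\lambda_k-\lambda_{k+1})c$, respectively. □
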